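# Unbiased Locally Private Mean Estimation in Linear Time with Near-Optimal Error and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of $n$ unit vectors in $\mathbb R^d$ under $\varepsilon$-local differential privacy. The fast ProjUnit protocol of Asi, Feldman, Nelson, Nguyen and Talwar comes within a factor $1+\eta$ of the optimal error, but it has an additional bias term and sends about $\varepsilon/\eta$ real numbers. Known ways to reach this accuracy with near-minimal communication take time exponential in $\varepsilon$. We give a protocol with shared randomness that is exactly unbiased and is within a factor $1+\eta$ of the optimal unbiased error for every $n$. For any fixed $\delta>0$, it sends $(1+\delta)\log_2(e^\varepsilon/\eta)+O(1)$ bits, and a client runs in expected time $O(d)+\mathrm{poly}(\varepsilon,1/\eta,\log d)$. The server is asymptotically at least as fast as that of ProjUnit. A lower bound shows that the message length is essentially optimal.

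## 1 Introduction

In a round of federated learning, $n$ devices hold vectors $v_1,\dots,v_n\in\mathbb R^d$, and a server needs their mean $\mu$. The vectors are sensitive and $d$ is large, so each device should send a private message that is short and cheap to compute. As usual, we take the $v_i$ to be unit vectors.

We study one-round protocols in which device $i$ sends $\mathcal R_i(v_i)$ and the server outputs $\hat\mu$. The parties may share randomness that is independent of the data. The protocol is *$\varepsilon$-DP* if, for every value of the shared randomness, $\Pr(\mathcal R_i(v)\in S)\le e^\varepsilon\Pr(\mathcal R_i(v')\in S)$ for all $i,v,v',S$. It is *unbiased* if $\mathbb E\hat\mu=\mu$ for all inputs. Its error is
$$\mathrm{Err}=\sup_{v_1,\dots,v_n}\mathbb E\|\hat\mu-\mu\|^2 .$$
Let $\mathsf{OPT}$ be the infimum of the error over unbiased $\varepsilon$-DP protocols.

In high dimension the optimal rate is $d/(n\min(\varepsilon,\varepsilon^2))$ [DJW18, DR19]. Asi, Feldman and Talwar [AFT22] proved that PrivUnit [BDFKR18] is exactly optimal among unbiased protocols, and introduced its Gaussian variant PrivUnitG. Both send $d$ real numbers.

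Several works shorten the message. SQKR [CKÖ20] sends $O(\lceil\varepsilon\rceil)$ bits and is fast, but loses a constant factor in the error. Feldman and Talwar [FT21] keep the constant by rejection sampling, in time about $e^\varepsilon d$. With shared randomness, MMRC [SCBKT22] and RRSC [ICÖWN23] approach the optimal error using $b$ bits. Their clients scan $2^b$ codewords, which is again exponential in $\varepsilon$.

The closest work is ProjUnit [AFNNT23], which runs PrivUnitG on a normalized $k$-dimensional random projection. With correlated Hadamard projections, its error is
$$\mathrm{Err}(\mathrm{PrivUnitG})\left(1+O\Big(\frac{\varepsilon+\log k}{k}\Big)\right)+O\Big(\frac{\log^2d}{k}\Big).\tag{1}$$
It uses $O(k\log d)$ bits, client time $O(d\log d)$ and server time $O(d\log d+nk+n\log d\log^2(nd))$. The last term in (1) does not decay with $n$. The same paper trades this term for a relative error of $\log(nd)/\sqrt k$, or removes it by using dense rotations that cost $kd$ time per client. It also compresses the projected message, in time exponential in $\varepsilon$.

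### 1.1 Contributions

We give a protocol, FoldUnit, that removes the bias, makes the communication logarithmic in $1/\eta$, and has client time linear in $d$. Let $C(1+\varepsilon)/d\le\eta\le1/2$ for an absolute constant $C$, let $0<\delta\le1$, and put
$$k=\frac{1+\varepsilon}{\eta},\qquad b^*=\log_2\frac{e^\varepsilon}{\eta}.$$
Theorems 1 and 2 give an $\varepsilon$-DP protocol with the following guarantees.

- It is exactly unbiased, and $\mathrm{Err}\le(1+\eta)\mathsf{OPT}$ for every $n$.
- Each message has at most $(1+\delta)b^*+O(\log(2/\delta))$ bits.
- The expected client time is $O(d)+(k\log d)^{O(1/\delta^2)}$.
- The server time is $O(d\log d+n(b^*+\log\log d)/\eta)$.

For $\varepsilon\ge1$, Theorem 3 shows that $(1-O(\eta))b^*-O(\log b^*)$ bits are necessary, regardless of running time. If also $\eta\to0$ and $k=d^{o(1)}$, we can let $\delta\to0$ slowly. Then error and communication are both optimal up to a factor $1+o(1)$, and the client runs in expected time $O(d)$.

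| | Error | Client time | Server time | Communication |
|---|---|---|---|---|
| PrivUnit | $\mathsf{OPT}$ | $d$ | $nd$ | $d$ reals |
| SQKR | $O(\mathsf{OPT})$ | $d\log^2d$ | $d\log^2d+n\varepsilon\log d$ | $\varepsilon$ |
| MMRC, RRSC | approaches $\mathsf{OPT}$ | $2^bd$ | at least $nd$ | $b$ |
| Correlated ProjUnit | $(1+o(1))\mathsf{OPT}+O(\frac{\log d}{\varepsilon})$ | $d\log d$ | $d\log d+n\varepsilon\log d+n\log^3d$ | $\varepsilon\log^2d$ |
| **FoldUnit** | $(1+o(1))\mathsf{OPT}$ | $d$ | $d\log d+n(\varepsilon+\log\log d)\log d$ | $\varepsilon+\log\log d$ |

*Table 1. Costs up to constant factors, for $1\le\varepsilon\le d^{o(1)}$. The last two rows take $k\approx\varepsilon\log d$.*

We keep the project-then-privatize plan of [AFNNT23] and change each step.

The projection evaluates only about a $1/\log d$ fraction of a randomized Hadamard transform. This amounts to a CountSketch [CCF02] followed by a smaller transform; partial Hadamard evaluation also appears in [AL09]. We then clip, sample coordinates, and apply a leave-one-out normalization that introduces no bias.

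Clipping does introduce a bias. We cancel it exactly, without computing it, by occasionally encoding an amplified sample of it. This combines Huber's Bernoulli factory [Hub16] with a randomized telescoping sum, in the spirit of [RG15].

Finally, the client favors the best-scoring fraction of a codebook, as in [ICÖWN23]. Our codebook is a product of small ones, much like a sparse regression code [VJT14]. We can therefore sample from its top fraction by dynamic programming, as in knapsack counting [Dye03]. We prove that the product structure loses only a factor $1+O(\eta)$.

Running times assume exact real arithmetic, precomputed PrivUnitG parameters, and random access to the shared randomness. Privacy refers to the message, not its timing. We have not optimized the exponent $O(1/\delta^2)$ and report no experiments. Like MMRC and RRSC, the short-message protocol shares randomness with each client. Remark 1 gives an unbiased version that shares only the transform, as correlated ProjUnit does.

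## 2 An unbiased projection framework with short messages

All constants in $O(\cdot)$ are absolute. Let $G$ be a standard normal variable, with density $\phi$ and upper tail $\bar\Phi$. Let $\tau>0$ solve $(e^\varepsilon-1)\mathbb E(G-\tau)_+=\tau$, and put $q=\bar\Phi(\tau)$ and $Z=1+(e^\varepsilon-1)q$. The equation for $\tau$ is equivalent to
$$(e^\varepsilon-1)\phi(\tau)=\tau Z.\tag{2}$$
Appendix A shows that $\tau^2\le2\varepsilon$ and
$$\frac{d-1-2\varepsilon}{n\tau^2}\le\mathsf{OPT}\le\frac{d+1+4\varepsilon}{n\tau^2}.\tag{3}$$

**Parameters.** In Sections 2 and 3 we assume $(1+\varepsilon)/d\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant.

Let $L$ be the least power of two that is at least $\log_2d$, provided this value satisfies $8k^2L^4\le d$. Otherwise let $L=1$. Define $K$ so that $KL$ is the least power of two that is at least $d$. Put $\Lambda=\ln(8kL^2)$.

The codebook has $m$ blocks of $N$ words each.

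- **Regime I**, $\varepsilon<12\Lambda/\delta^2$. Take $m=1$, and let $N$ be the least power of two that is at least $b^*2^{b^*}$.
- **Regime II**, otherwise. Take $m=\lfloor\delta^2\varepsilon/(12\Lambda)\rfloor$, and let $N$ be the largest power of two that is at most $e^{(1+\delta)\varepsilon/m}$.

With an absolute constant $C_1$ fixed in Section 2.2, set
$$s=\left\lceil\frac{\Lambda+\varepsilon/m}{\eta}\right\rceil,\qquad\kappa=e^{-2\Lambda/s},\qquad\beta=\frac\eta{L^2},\qquad\gamma=C_1\eta .$$

Each client shares the following independent objects with the server:

- an implicitly represented matrix $A\in\{\pm1\}^{d\times K}$, defined in Section 2.1;
- uniform index vectors $J_1,\dots,J_m\in[K]^s$, where $A_J$ denotes the $d\times s$ matrix of the columns indexed by $J$;
- codewords $g_{l,a}\sim\mathcal N(0,I_s)$ for $l\in[m]$ and $a\in[N]$;
- a level $T$ with $\Pr(T=t)=(1-\beta)\beta^t$ for $t\ge0$.

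In this section different clients use independent copies. The subroutines in the algorithms are specified after Theorem 1.

> **Algorithm 1: FoldUnit (client).** Input: a unit vector $v$.
> 1. Sample the scalar $\xi$ of Proposition 2 and set $w_0=\xi v$.
> 2. For $t=1,\dots,T$, set $w_t=\mathsf{Amp}(r(w_{t-1},A'),L,\beta L)$. Every sample requested by $\mathsf{Amp}$ uses a fresh private copy $A'$ of $A$.
> 3. Independently for each $l\in[m]$, set $u_l=\mathsf{Proj}(w_T,A,J_l)$.
> 4. Compute $y_{l,a}=\langle g_{l,a},u_l\rangle$ and send $(a_0,a_1,\dots,a_m)=\mathsf{Select}(y)$.

> **Algorithm 2: FoldUnit (server).** Return the average over clients of
> $$\hat v=\frac{L^T}{(1-\beta)(1-\gamma)}\,V,\qquad\text{where}\quad V=\frac{a_0}{\tau\kappa\sqrt{ms}}\sum_{l=1}^mA_{J_l}\,g_{l,a_l}.$$

**Theorem 1.** *For all $n\ge1$, $\varepsilon>0$, $\delta\in(0,1]$ and $(1+\varepsilon)/d\le\eta\le\eta_0$, FoldUnit is $\varepsilon$-DP and unbiased, and*
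$$\mathrm{Err}\le(1+O(\eta))\,\mathsf{OPT}.$$
*Messages have at most $(1+\delta)b^*+O(\log(2/\delta))$ bits. On every input, the expected client time is $O(d)+(k\log d)^{O(1/\delta^2)}$.*

Running the protocol with $\eta/C$ gives the factor $1+\eta$ stated in the introduction. The proof uses two propositions and a lemma, proved in Sections 2.1, 2.2 and B.1 respectively.

**Proposition 1.** *For $\|w\|\le1$, the procedure $\mathsf{Proj}(w,A,J)$ returns a random unit vector $u\in\mathbb R^s$. There is a residual $r=r(w,A)\in\mathbb R^d$ such that, with $\bar w=AA^\top w/K-r$:*

1. *$\mathbb E[A_Ju\mid A]=\kappa\sqrt s\,\bar w$, $\ \|\bar w\|^2\le L$, and $\mathbb E[\|A_Ju\|^2\mid A]\le2d+sL$.*
2. *$\mathbb EAA^\top=KI$, $\ \|r\|\le L$, and $\mathbb E\|r\|^2\le(2kL)^{-2}$.*
3. *Sampling $A$ and computing $r$ take time $O(d+K\log K)$. After this, each call to $\mathsf{Proj}$ takes time $O(s)$.*

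Messages lie in $\mathcal M=\{\pm1\}\times[N]^m$. Given $y\in\mathbb R^{m\times N}$, the *score* of a message is $a_0\sum_ly_{l,a_l}/\sqrt m$.

**Proposition 2.** *The procedure $\mathsf{Select}$ treats the $m$ blocks symmetrically and has the following properties.*

1. *For every $y$, each message has probability between $1/(Z|\mathcal M|)$ and $e^\varepsilon/(Z|\mathcal M|)$.*
2. *If $y$ has i.i.d. standard normal entries, the selected score has mean $\theta\tau$, where $|1-\theta|=O(\eta)$.*
3. *One can sample $\xi\in[-1,1]$ with $\mathbb E\xi=(1-\gamma)/\theta$, without knowing $\theta$.*

*Both $\mathsf{Select}$ and the sampler for $\xi$ take expected time $\mathrm{poly}(m,N,1/\eta)$.*

**Lemma 1.** *Let $0<\alpha<M$, and let $X$ be a random vector with $\|X\|\le M$ and $\mathbb E\|X\|\le\alpha/2$. There is a procedure $\mathsf{Amp}(X,M,\alpha)$ whose output has norm at most $1$ and mean $\mathbb EX/\alpha$. It uses $O(M/\alpha)$ independent samples of $X$ in expectation.*

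*Proof of Theorem 1.* **Privacy.** Fix the shared randomness. The bounds in Proposition 2(1) hold for every $y$, so they survive averaging over Steps 1–3. Their ratio is $e^\varepsilon$.

**Communication and time.** A message has $1+m\log_2N$ bits. This is at most $b^*+\log_2b^*+2$ in Regime I and at most $1+(1+\delta)b^*$ in Regime II. Both are within the stated bound.

Lemma 1 applies in Step 2, because $\mathbb E\|r\|\le1/(2kL)\le\beta L/2$. Each iteration uses $O(1/\beta)$ samples in expectation and $\mathbb ET=O(\beta)$, so the step uses $O(1)$ samples in expectation. If $L>1$, then $K\log K=O(d)$. If $L=1$, then $d=O(k^2\log^4d)$. The remaining work is polynomial in $m,N,s,1/\eta$. Since $m\le k$, $s=O(k\Lambda)$ and $\ln N=O(\Lambda/\delta^2)$, the time bound follows.

**Moments of $V$.** Condition on $T$, $w=w_T$, $A$, and all $J_l$ and $u_l$. The $y_{l,a}$ are then i.i.d. standard normal. They are independent of the components of the codewords orthogonal to the $u_l$, and $\mathsf{Select}$ sees only $y$. Hence
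$$a_0g_{l,a_l}=y_l^*u_l+z_l,\qquad y_l^*=a_0y_{l,a_l},$$
where the $z_l\sim\mathcal N(0,I-u_lu_l^\top)$ are independent of each other and of $y^*$. The law of $y^*$ does not depend on the conditioning. By symmetry, $\mathbb Ey_l^*=\theta\tau/\sqrt m$.

For each fixed message, the vector $(a_0y_{l,a_l})_l$ is standard normal, and the message is selected with probability at most $e^\varepsilon/|\mathcal M|$. So $y^*$ has density at most $e^\varepsilon$ relative to $\mathcal N(0,I_m)$. Lemma 2 in Appendix A gives
$$\mathbb E\|y^*\|^2\le4\varepsilon+2m,\qquad\mathbb E\Big(\sum_ly_l^*\Big)^2\le m(4\varepsilon+2).$$

Now condition only on $(T,w,A)$. The vectors $A_{J_l}u_l$ are i.i.d. and independent of $y^*$, and $\|A_{J_l}\|_F^2=sd$. Proposition 1(1) gives $\mathbb E[V\mid T,w,A]=\theta\bar w$. Separating the contributions of the $z_l$, the variances of the $A_{J_l}u_l$, and their common mean, we get
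$$\mathbb E[\|V\|^2\mid T,w,A]\le\frac1{\tau^2\kappa^2}\left(d+\frac{(4\varepsilon+2m)(2d+sL)}{ms}+(4\varepsilon+2)L\right)\le(1+O(\eta))\frac d{\tau^2}.\tag{4}$$
The last step uses $\kappa\ge e^{-2\eta}$, $ms\ge(m+\varepsilon)/\eta$ and $(1+\varepsilon)L=\eta kL\le\eta d$.

**Unbiasedness.** Extend Step 2 to an infinite sequence $(w_t)$, which is independent of $(T,A)$. Averaging over $T$ gives
$$\mathbb E[\hat v\mid A]=\frac\theta{1-\gamma}\sum_{t\ge0}(\beta L)^t\,\mathbb E\big[AA^\top w_t/K-r(w_t,A)\,\big|\,A\big].\tag{5}$$
By Lemma 1, $\mathbb E\,r(w_t,A)=\beta L\,\mathbb Ew_{t+1}$. Since $\beta L<1$ and $\|w_t\|\le1$, the expectation of (5) telescopes:
$$\mathbb E\hat v=\frac\theta{1-\gamma}\sum_{t\ge0}(\beta L)^t\big(\mathbb Ew_t-\beta L\,\mathbb Ew_{t+1}\big)=\frac\theta{1-\gamma}\,\mathbb Ew_0=v.$$

**Error.** We have $\mathbb EL^{2T}=(1-\beta)/(1-\eta)$. By (4), $\mathbb E\|\hat v\|^2\le(1+O(\eta))d/\tau^2$. The clients' estimates are independent and unbiased, so $\mathrm{Err}\le(1+O(\eta))d/(n\tau^2)$. The lower bound in (3) finishes the proof. ∎

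### 2.1 Projecting with a folded Hadamard transform

Let $\sigma\in\{\pm1\}^d$ be uniform. Let $\pi=(\pi_1,\pi_2)$ be a uniform injection from $[d]$ into $\mathbb F_2^{\log_2K}\times\mathbb F_2^{\log_2L}$, and let $c\in\mathbb F_2^{\log_2L}$ be uniform. Identifying $[K]$ with $\mathbb F_2^{\log_2K}$, define
$$A_{t,j}=\sigma_t(-1)^{\langle j,\pi_1(t)\rangle+\langle c,\pi_2(t)\rangle}.$$
Up to row signs, $A$ is a submatrix of the Hadamard matrix of order $KL$, and $c$ selects one of $L$ blocks of columns. Therefore
$$\|A\|^2\le KL,\qquad\mathbb E[AA^\top\mid\sigma,\pi]=KI.\tag{6}$$

For $x\in\mathbb R^K$, write $|x|=\|x\|/\sqrt K$. Given $w$, let $x=A^\top w$, and let $x'$ be $x$ with its coordinates clipped to $[-2\sqrt\Lambda,2\sqrt\Lambda]$. Set
$$\bar x=\frac{x'}{\max(1,|x'|)},\qquad r(w,A)=\frac{A(x-\bar x)}K .$$
Thus $\bar w=A\bar x/K$. Let $\psi_j=e^{-\bar x_j^2/(2s)}$, and let $\bar\psi$ be the average of the $\psi_j$ over $j\in[K]$. For $J=(j_1,\dots,j_s)$, define $h\in\mathbb R^s$ by
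$$h_i=\frac{\kappa\,\bar x_{j_i}}{\sqrt s}\prod_{i'\ne i}\frac{\psi_{j_{i'}}}{\bar\psi}.$$
$\mathsf{Proj}$ returns $u=\pm h/\|h\|$ with probabilities $(1\pm\|h\|)/2$. If $h=0$, we read $h/\|h\|$ as $e_1$.

*Proof of Proposition 1.* We first check that $\|h\|\le1$. Clipping gives $\psi_j\ge\kappa$, and Jensen's inequality gives $\bar\psi\ge e^{-1/(2s)}$. With $\alpha=\sum_i\bar x_{j_i}^2/s$, it follows that
$$\|h\|^2\le\alpha e^{-\alpha}\bar\psi^{-2(s-1)}\le\alpha e^{1-\alpha}\le1 .$$
So $u$ is well defined, and its mean given $(A,J)$ is $h$.

**Item 1.** Given $A$, the product in $h_i$ has mean one and is independent of $j_i$. Hence $\mathbb E[A_Ju\mid A]=\kappa\sqrt s\,A\bar x/K$. By (6), $\|\bar w\|\le\sqrt L\,|\bar x|\le\sqrt L$. By (6) and Cauchy–Schwarz,
$$\|A_Ju\|^2\le KL\Big(1+\sum_{i'}\sum_{i\ne i'}u_i^2\,\mathbf 1[j_i=j_{i'}]\Big).$$
When $h\neq0$, we have $u_i^2=\omega_i/\sum_{i''}\omega_{i''}$, where $\omega_i=(\bar x_{j_i}/\psi_{j_i})^2$. Fix $i'$ and drop $\omega_{i'}$ from the denominator. This bounds the $u_i^2$, $i\ne i'$, by weights that do not depend on $j_{i'}$ and sum to at most one. If the new denominator is zero, the weights $\mathbf 1[i=1]$ do the same. Each inner sum therefore has mean at most $1/K$, and $\mathbb E[\|A_Ju\|^2\mid A]\le KL+sL\le2d+sL$.

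**Item 2.** The first claim is in (6). Each $\bar x_j$ lies between $0$ and $x_j$, so
$$\|r\|\le\sqrt L\,|x-\bar x|\le\sqrt L\,|x|\le L.$$
For the second moment, use $|x-\bar x|\le|x-x'|+(|x|-1)_+$. Hoeffding's inequality gives
$$\mathbb E|x-x'|^2\le\int_0^\infty4t\,e^{-(2\sqrt\Lambda+t)^2/2}\,dt\le4e^{-2\Lambda}.$$
Next, $x$ is the $\pm1$ Hadamard transform of the folded vector $\tilde w\in\mathbb R^K$ given by
$$\tilde w_j=\sum_{t:\pi_1(t)=j}\sigma_t(-1)^{\langle c,\pi_2(t)\rangle}w_t .$$
Thus $|x|^2=\|\tilde w\|^2$, which has mean $\|w\|^2\le1$. If $L=1$, it equals $\|w\|^2$. Otherwise two coordinates collide under $\pi_1$ with probability at most $1/K$, so its variance is at most $2/K$. Since $(|x|-1)_+\le(|x|^2-1)_+/2$,
$$(\mathbb E\|r\|^2)^{1/2}\le\sqrt L\left(2e^{-\Lambda}+\frac{\mathbf 1[L>1]}{\sqrt{2K}}\right)\le\frac1{4kL}+\frac1{4kL}.$$
Here we used $K\ge8k^2L^3$ when $L>1$.

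**Item 3.** A product with $A$ or $A^\top$ needs one pass over $d$ coordinates and one Hadamard transform of order $K$. Given $\bar x$ and $\bar\psi$, we obtain all the $h_i$ from one common product in time $O(s)$. ∎

### 2.2 Selecting from a product codebook

The *rounded score* of a message is
$$a_0\frac\eta m\sum_l\lfloor\sqrt m\,y_{l,a_l}/\eta\rfloor ,$$
which is within $\eta$ of its score. Define a distribution $\nu$ on $\mathcal M$ by giving mass $1/(q|\mathcal M|)$ to each message, in decreasing order of rounded score, until the total is one. Messages tied at the cutoff share the remaining mass equally.

Call $y$ *good* if all its entries have magnitude at most $\sqrt{mN}/\eta$. If $y$ is good, $\mathsf{Select}$ draws from $\nu$ with probability $1-1/Z$. In all other cases it returns a uniform message.

*Proof of Proposition 2.* Symmetry is clear. Item 1 follows from $1-1/Z=(e^\varepsilon-1)q/Z$ and $1\le Z\le e^\varepsilon$.

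For good $y$, the integers $\lfloor\sqrt m\,y_{l,a}/\eta\rfloor$ are polynomially bounded. Dynamic programming counts, for each $l$ and each integer value, the prefixes $(a_1,\dots,a_l)$ whose integers sum to that value. The counts have $O(m\log N)$ bits and determine the cutoff. We sample the sign and the total from their law under $\nu$. We then sample $a_m,\dots,a_1$ backwards, in proportion to the counts. This draws exactly from $\nu$ in polynomial time.

Now let $y$ be standard normal, and let $Y$ be the score of a draw from $\nu$. Put
$$t^*=\phi(\tau)/q=\mathbb E[G\mid G\ge\tau],\qquad W=Y\,\mathbf 1[y\text{ good}]/t^*,\qquad\theta=\mathbb EW.$$
A uniform message has mean score zero. By (2), the selected score therefore has mean $(1-1/Z)t^*\theta=\theta\tau$.

The law of $Y$ has density at most $1/q$ relative to $\mathcal N(0,1)$. Also $q\ge\phi(\tau+1)$ and $t^*\ge\max(\tau,\sqrt{2/\pi})$. Lemma 2 gives $\mathbb E(Y/t^*)^2=O(1)$. By Chebyshev's inequality, $y$ fails to be good with probability at most $\eta^2$. Cauchy–Schwarz then gives $|\theta-\mathbb EY/t^*|=O(\eta)$.

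Let $\hat t(y)$ be the largest mean score of a distribution whose masses are at most $1/(q|\mathcal M|)$. Since $\nu$ maximizes the mean rounded score under the same constraint, $|\mathbb E[Y\mid y]-\hat t|\le2\eta$. Lemma 4 in Section B.2 shows that $|1-\mathbb E\hat t/t^*|=O(\eta)$. This proves item 2.

For item 3, let $\bar W$ be the average of $\lceil\eta^{-2}\rceil$ privately simulated copies of $W$. It is polynomially bounded, and $\mathbb E|1-\bar W|=O(\eta)$. Choose $C_1$ so that this expectation is at most $\gamma/2$. Lemma 1, applied to $1-\bar W$, yields independent $\xi_1,\xi_2,\ldots\in[-1,1]$ with mean $(1-\theta)/\gamma$. Draw $T'$ with $\Pr(T'=t)=(1-\gamma)\gamma^t$, and return $\xi=\prod_{i\le T'}\xi_i$. Then
$$\mathbb E\xi=(1-\gamma)\sum_{t\ge0}(1-\theta)^t=\frac{1-\gamma}\theta .\qquad∎$$

## 3 Fast aggregation via shared transforms

With independent matrices, the server applies one transform per client. Following the correlated sampling idea of [AFNNT23], we let many clients use the same transform. Split the clients into groups of size $\lceil dkL\rceil$, with the last group possibly smaller. Clients in a group use the same $(\sigma,\pi)$. All other randomness, including $c$, stays independent.

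**Theorem 2.** *The grouped protocol has all the guarantees of Theorem 1, and its server runs in time*
$$O\big(d\log d+n(b^*+\log\log d)/\eta\big).$$

*Proof.* Nothing changes for a single client, so for the error we need only bound covariances within a group. Let $\mu_i=\mathbb E[\hat v_i\mid\sigma,\pi]$. By (5) and (6), only the residual terms of $\mu_i$ depend on $(\sigma,\pi)$. Proposition 1(2) gives
$$(\mathbb E\|\mu_i-v_i\|^2)^{1/2}\le\frac\theta{1-\gamma}\sum_{t\ge0}\frac{(\beta L)^t}{2kL}=O\Big(\frac1{kL}\Big).$$
Distinct clients in a group are independent given $(\sigma,\pi)$, so
$$\mathbb E\langle\hat v_i-v_i,\hat v_j-v_j\rangle=\mathbb E\langle\mu_i-v_i,\mu_j-v_j\rangle=O((kL)^{-2}).$$
Each client has at most $dkL$ partners. The error thus grows by $O(d/(nk))$, which is $O(\eta d/(n\tau^2))$ because $\tau^2\le2\eta k$.

For each client, the server reads $m$ codewords and adds their $ms$ scaled entries to an array indexed by $(j,c)$. It then applies one Hadamard transform of order $KL$ per group. The total time is
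$$O\big(nms+d\log d+n\log d/(kL)\big).$$
The choice of $L$ ensures $kL=\Omega(\log d)$. Finally, $m\Lambda\le\Lambda+\varepsilon$, so $ms=O((\Lambda+\varepsilon)/\eta)=O((b^*+\log\log d)/\eta)$. ∎

**Remark 1 (sharing only the transform).** Take $m=1$, $\xi=1$ and $\gamma=0$. Replace the selected signed codeword by the unscaled PrivUnitG output $z$ for the input $u_1$, as defined in Appendix A. It has the decomposition used to prove (4), with $\theta=1$. The client draws $c,J_1,T$ itself and sends them with $z$, so only $(\sigma,\pi)$ is shared.

The same proofs give privacy, exact unbiasedness, error $(1+O(\eta))\mathsf{OPT}$ and the server time of Theorem 2. The message consists of $O((b^*+\log\log d)/\eta)$ reals and indices. The expected client time is $O(d\log d)$ for all $k\le d$, and $O(d)$ for $k\le d^{1/3}$. So the additive term in (1) can also be removed in the model of correlated ProjUnit.

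**Remark 2 (server time linear in $d$).** Let groups of size $\lceil d/(kL)\rceil$ share all of $A$. By (5) and $\|\bar w\|^2\le L$, each covariance is $O(L)$, so the error again grows by $O(d/(nk))$. Each group needs one product with $A$. For $k\le d^{1/3}$, the server time is then $O(d+nk\log d)$.

## 4 Optimality of the communication cost

We now show that slower protocols cannot use appreciably shorter messages.

**Theorem 3.** *Let $\varepsilon\ge1$ and $(1+\varepsilon)/d\le\eta\le1/2$. Every unbiased $\varepsilon$-DP protocol with $b$-bit messages and $\mathrm{Err}\le(1+\eta)\mathsf{OPT}$ satisfies*
$$b\ge(1-O(\eta))\,b^*-O(\log b^*).$$

For a channel $Q$ with input $g\sim\mathcal N(0,I_d)$ and output $a$, let $\mathcal I(Q)=\mathbb E\|\mathbb E[g\mid a]\|^2$. This is the trace of the Fisher information in the Gaussian location model, a quantity studied in [BHÖ20]. The theorem follows from the next proposition.

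**Proposition 3.** *If $\varepsilon\ge1$ and $Q$ is $\varepsilon$-DP with at most $2^b$ outputs, then*
$$\tau^2-\mathcal I(Q)=\Omega\left(\min\Big\{1,\frac1{(\varepsilon+b)^2\,2^bq}\Big\}\right).$$

*Proof of Theorem 3.* We may assume $b\le b^*$. Let $\mathcal I_0$ be the supremum of $\mathcal I(Q)$ over the channels in Proposition 3. Lemma 3 in Appendix A and the upper bound in (3) give $\mathcal I_0\ge(1-O(\eta))\tau^2$. Lemma 2 gives $\tau^2\ge2\varepsilon-O(\log b^*)$.

If the minimum in Proposition 3 is less than one, then $2^b=\Omega\big(1/(\eta\tau^2q(\varepsilon+b)^2)\big)$. Since $q\le e^{-\tau^2/2}$, we obtain $b\ge b^*-O(\log b^*)$.

Otherwise $\eta\tau^2=\Omega(1)$, so $\log(1/\eta)=O(\log b^*)$. By Lemma 2, $\|\mathbb E[g\mid a]\|^2\le2\ln(1/\Pr(a))$. Averaging gives $\mathcal I_0\le2b\ln2$, and the claim follows in this case too. ∎

*Proof of Proposition 3.* Write $Q(a\mid g)=c_af_a(g)$ with $1\le f_a\le e^\varepsilon$, so that $\sum_ac_af_a=1$. Write $\mathbb E[g\mid a]=t_au_a$ with $t_a\ge0$ and $\|u_a\|=1$. Put $X_a=\langle u_a,g\rangle$ and
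$$f(x)=1+(e^\varepsilon-1)\mathbf 1[x\ge\tau],\qquad F=\sum_ac_af(X_a),\qquad D=\mathbb E|F-1|.$$
We have $0\le F\le e^\varepsilon$, and (2) gives
$$(e^\varepsilon-1)\phi(\tau)\sum_ac_a=\tau\,\mathbb EF.\tag{7}$$

**The information deficit controls $D$.** Let $e_a=f(X_a)-f_a(g)$. Then $e_a(X_a-\tau)\ge0$, and $\mathbb Ef(G)(G-\tau)=0$ by the definition of $\tau$. Hence $\mathbb E[|e_a||X_a-\tau|]=(\tau-t_a)\mathbb Ef_a$. In particular $t_a\le\tau$, and
$$\Delta:=\sum_ac_a\mathbb E\big[|e_a||X_a-\tau|\big]=\sum_a\Pr(a)(\tau-t_a)\le\frac{\tau^2-\mathcal I(Q)}\tau .$$
For $0<x\le1$, we have $\Pr(|G-\tau|\le x/\tau)\le6x\phi(\tau)/\tau$. Splitting each $\mathbb E|e_a|$ on the event $|X_a-\tau|\le x/\tau$ and using (7) gives
$$D\le\sum_ac_a\mathbb E|e_a|\le6x(1+D)+\tau\Delta/x .$$
If $D>0$, take $x=\min(D,1)/24$. In all cases we conclude that
$$\tau^2-\mathcal I(Q)\ge\min(D,1)^2/48.\tag{8}$$

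**A lower bound on $D$.** Let $\rho=1/(6\tau)$, which is less than $1/2$ by Lemma 2. Write $g=\sqrt{1-\rho^2}\,g_0+\rho z$ with independent standard normal vectors $g_0,z$. Then $X_a\ge\tau$ exactly when
$$\langle u_a,z\rangle\ge\vartheta_a:=\big(\tau-\sqrt{1-\rho^2}\,\langle u_a,g_0\rangle\big)/\rho .$$
Let $\Pi$ project onto the span of $\{u_a:\vartheta_a\le3\}$, and let $\Psi=\|\Pi z\|^2-\operatorname{rank}\Pi$. Put $B=1/\bar\Phi(3)$. Since $\mathbf 1[\vartheta_a\le3]\le B\bar\Phi(\vartheta_a)$ and $\mathbb E\bar\Phi(\vartheta_a)=q$, we have $\mathbb E\operatorname{rank}\Pi\le B2^bq$.

Given $g_0$, the variable $\Psi$ has mean zero. Given also $\langle u_a,z\rangle$, its mean is $\|\Pi u_a\|^2(\langle u_a,z\rangle^2-1)$. Therefore
$$\mathbb E\big[\Psi\mathbf 1[X_a\ge\tau]\mid g_0\big]=\|\Pi u_a\|^2\vartheta_a\phi(\vartheta_a)\ge\vartheta_a\phi(\vartheta_a)\mathbf 1[\vartheta_a\le3].$$
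Summing over $a$ gives $\mathbb E[\Psi(F-1)\mid g_0]\ge\Gamma$, where
$$\Gamma=(e^\varepsilon-1)\sum_ac_a\vartheta_a\phi(\vartheta_a)\mathbf 1[\vartheta_a\le3]\le B\,\mathbb E[F\mid g_0].$$
Given $X_a=\tau$, the variable $\langle u_a,z\rangle$ has the law of $\Theta\sim\mathcal N(1/6,1-\rho^2)$. Bayes' rule gives
$$\mathbb E\big[\vartheta_a\phi(\vartheta_a)\mathbf 1[\vartheta_a\le3]\big]=\rho\,\phi(\tau)\,\mathbb E\big[\Theta\mathbf 1[\Theta\le3]\big]\ge\rho\,\phi(\tau)/12 .$$
By (7), $\mathbb E\Gamma\ge\mathbb EF/72$.

Let $\mathcal E$ be the event that $\operatorname{rank}\Pi\le r_0:=C_22^bq$. Markov's inequality gives $\Pr(\mathcal E^c)\le B/C_2$, so
$$\mathbb E[\mathbf 1_{\mathcal E}\Psi(F-1)]\ge\frac{1-D}{72}-B\Big(\frac B{C_2}+D\Big).$$
For a large absolute constant $C_2$, either $D=\Omega(1)$ or the right side is at least $1/100$. In the first case (8) finishes the proof, so assume the second.

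On $\mathcal E$, the chi-squared moment generating function gives $\mathbb E[e^{|\Psi|/(4\sqrt{r_0})}\mid g_0]\le3$. Splitting at $|\Psi|=R\sqrt{r_0}$, for $R\ge4$, yields
$$\tfrac1{100}\le R\sqrt{r_0}\,\big(D+3e^{\varepsilon-R/4}\big).$$
Take $R$ to be a large constant multiple of $\varepsilon+b$, so that the second term contributes at most $1/200$. Then $D\ge1/(200R\sqrt{r_0})$, and (8) proves the proposition. ∎

## A Details of the optimal error

The optimal error was characterized in [AFT22]. We derive the estimates we need directly, allowing shared randomness.

Let $f(x)=1+(e^\varepsilon-1)\mathbf 1[x\ge\tau]$, so that $\mathbb Ef(G)=Z$ and $\mathbb Ef(G)(G-\tau)=0$. On a unit vector $v$, PrivUnitG with threshold $\tau$ draws $z$ with density $f(\langle z,v\rangle)/Z$ relative to the standard normal law, and outputs $z/\tau$. It is $\varepsilon$-DP and unbiased.

**Lemma 2.** *If $X$ has density at most $e^x$ relative to $\mathcal N(0,I_j)$, then $\|\mathbb EX\|^2\le2x$ and $\mathbb E\|X\|^2\le4x+2j$. Moreover, $\tau^2\le2\varepsilon$. If $\varepsilon\ge1$, then $\tau>1/3$ and $\tau^2\ge2\varepsilon-O(\log(1+\varepsilon))$.*

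*Proof.* With $a=\mathbb EX$, Jensen's inequality gives
$$e^{\|a\|^2}\le\mathbb Ee^{\langle a,X\rangle}\le e^{x+\|a\|^2/2},\qquad e^{\mathbb E\|X\|^2/4}\le\mathbb Ee^{\|X\|^2/4}\le e^x2^{j/2}.$$
The density $f/Z$ is at most $e^\varepsilon$ and has mean $\tau$, so $\tau^2\le2\varepsilon$.

For $\varepsilon\ge1$, we have $(e^\varepsilon-1)\mathbb E(G-1/3)_+\ge(e-1)(\phi(0)-1/6)>1/3$, so $\tau>1/3$. Integrating over $[\tau,\tau+1/\tau]$ gives $\mathbb E(G-\tau)_+=\Omega(\phi(\tau)/\tau^2)$. Hence $e^{\varepsilon-\tau^2/2}=O(\tau^3)$, which proves the last claim. ∎

**Lemma 3.** *Consider an unbiased protocol. Suppose that, for every client and every value of the shared randomness, the channel $g\mapsto\mathcal R_i(g/\|g\|)$ has $\mathcal I\le\mathcal I_0$. Then $n\,\mathrm{Err}\ge(d-1)/\mathcal I_0-1$. In particular, (3) holds.*

*Proof.* Take independent $g_i\sim\mathcal N(0,I_d)$ and inputs $v_i=g_i/\|g_i\|$. Let $\hat g_i$ be the conditional mean of $g_i$ given the shared randomness and all messages. Given the shared randomness, $\hat g_i$ depends only on message $i$, so the $\hat g_i$ are independent and centered. Unbiasedness gives $\mathbb E\|n\hat\mu\|^2\le n^2\mathrm{Err}+n$, and
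$$n\,\mathbb E\|g_1\|=\mathbb E\Big\langle n\hat\mu,\sum_ig_i\Big\rangle=\mathbb E\Big\langle n\hat\mu,\sum_i\hat g_i\Big\rangle\le\sqrt{(n^2\mathrm{Err}+n)\,n\mathcal I_0}.$$
The Gaussian Poincaré inequality gives $(\mathbb E\|g_1\|)^2\ge d-1$, proving the first claim.

For any $\varepsilon$-DP channel, the posterior density of $g$ relative to its prior is proportional to a function $f_a$ with values in $[1,e^\varepsilon]$. For a unit vector $u$ and $X=\langle u,g\rangle$,
$$\mathbb E[f_a(g)(X-\tau)]\le\mathbb E[f(X)(X-\tau)]=0.$$
Every posterior mean thus has norm at most $\tau$. Taking $\mathcal I_0=\tau^2\le2\varepsilon$ gives the lower bound in (3). For the upper bound, Lemma 2 shows that PrivUnitG has $\mathbb E\|z\|^2\le d-1+4\varepsilon+2$. ∎

## B Helper lemmas

### B.1 Amplifying a small mean

We use Huber's linear Bernoulli factory [Hub16, Theorem 1], with slack $1/2$. Let $C>1$, and suppose we can toss a coin of unknown bias $p\le1/(2C)$. The factory outputs a bit of mean exactly $Cp$, using at most $19C$ tosses in expectation and constant work per toss.

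*Proof of Lemma 1.* To toss a coin, draw $X$ and declare heads with probability $\|X\|/M$. Its bias is $p=\mathbb E\|X\|/M$. Run the factory with $C=M/\alpha$. If it outputs $0$, return $0$. Otherwise toss fresh coins until the first head, and return $X/\|X\|$ for that toss.

The case $p=0$ is trivial. For $p>0$, the output has mean $Cp\cdot\mathbb EX/\mathbb E\|X\|=\mathbb EX/\alpha$. The expected number of samples is at most $19C+Cp\cdot(1/p)=20C$. ∎

### B.2 The top fraction of a product codebook

**Lemma 4.** *With the notation of Section 2.2 and standard normal $y$,*
$$0\le\phi(\tau)-q\,\mathbb E\hat t\le O(\eta)\,\phi(\tau).$$

*Proof.* Let $S(t)$ be the fraction of messages with score at least $t$, so that $\mathbb ES(t)=\bar\Phi(t)$. The scores are symmetric about zero and $q<1/2$, so $q\hat t=\int_0^\infty\min(S(t),q)\,dt$. Likewise, $\phi(\tau)=\int_0^\infty\min(\bar\Phi(t),q)\,dt$. Subtracting gives
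$$\phi(\tau)-q\,\mathbb E\hat t=\int_0^\tau\mathbb E(q-S(t))_+\,dt+\int_\tau^\infty\mathbb E(S(t)-q)_+\,dt\ge0.\tag{9}$$

**Regime I.** The scores are $\pm y_{1,a}$. For $i\le N$, the $i$th largest is distributed as $\bar\Phi^{-1}(U_{(i)}/2)$, where $U_{(i)}$ is the $i$th smallest of $N$ uniform variables on $[0,1]$. The function $\bar\Phi^{-1}$ is decreasing and convex on $(0,1/2]$, so this score has mean at least $\bar\Phi^{-1}(i/(2N))$.

Averaging over the top fraction gives $q\,\mathbb E\hat t\ge\int_{1/(2N)}^q\bar\Phi^{-1}(x)\,dx$. This is trivially true if $q<1/(2N)$. Since $\phi(\tau)=\int_0^q\bar\Phi^{-1}(x)\,dx$, the difference in (9) is at most
$$\int_0^{1/(2N)}\bar\Phi^{-1}(x)\,dx\le\frac{\sqrt{2\ln(2N)}}{2N}=O(\eta e^{-\varepsilon})=O(\eta\,\phi(\tau)).$$
The first inequality is Lemma 2 applied to a normal tail. The last step uses $\tau^2\le2\varepsilon$.

**Regime II.** We show that $S(\tau)$ concentrates. Put $p=1+\delta/2$. The von Bahr–Esseen inequality [BE65] states that $\mathbb E|\sum X_a|^p\le2\sum\mathbb E|X_a|^p$ for independent centered variables. For i.i.d. variables it implies
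$$\Big\|\frac1N\sum_{a=1}^NX_a-\mathbb EX_1\Big\|_p\le4N^{1/p-1}\|X_1\|_p.\tag{10}$$
Let $\lambda=\tau/\sqrt m$, $E(x)=e^{\lambda x-\lambda^2/2}$ and $\bar E_l=N^{-1}\sum_aE(y_{l,a})$. We have $\|E(G)\|_p=e^{(p-1)\lambda^2/2}$, $\lambda^2/2\le\varepsilon/m$ and $N\ge e^{(1+\delta)\varepsilon/m}/2$. Therefore
$$\zeta:=4N^{1/p-1}\|E(G)\|_p\le8\exp\Big(-\frac{\delta^2\varepsilon}{4pm}\Big)\le8e^{-2\Lambda}\le k^{-2}.$$
By (10), $\|\bar E_l\|_p\le1+\zeta$.

Let $S_+$ be the fraction of messages with $a_0=1$ whose score is at least $\tau$. Let $q_l$ be its conditional mean given the first $l$ rows of $y$, so that $q_0=q$ and $q_m=S_+$. For independent standard normal $G_i$, Chernoff's bound gives
$$\Pr\big(x_1+\dots+x_l+G_{l+1}+\dots+G_m\ge\tau\sqrt m\big)\le e^{-\tau^2/2}\prod_{i\le l}E(x_i).$$
Given the first $l-1$ rows, $q_l$ is an average of $N$ i.i.d. nonnegative terms of mean $q_{l-1}$. By the last display, the $a$th term is at most $e^{-\tau^2/2}\bar E_1\cdots\bar E_{l-1}E(y_{l,a})$. Applying (10) conditionally and using independence of the rows, we get
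$$\|q_l-q_{l-1}\|_p\le e^{-\tau^2/2}\zeta(1+\zeta)^{l-1}.$$
The same argument applies to $a_0=-1$. Summing over $l$ and using $m\le\varepsilon\le k$ gives
$$\mathbb E|S(\tau)-q|\le e^{-\tau^2/2}\big((1+\zeta)^m-1\big)=O(\varepsilon k^{-2})\,\phi(\tau).$$

Finally, $S$ is nonincreasing. On $[0,\tau+\sqrt{2\Lambda}]$, both integrands in (9) are therefore at most $\mathbb E|S(\tau)-q|$. The remaining integral is at most
$$\int_{\tau+\sqrt{2\Lambda}}^\infty\bar\Phi(t)\,dt\le\phi(\tau+\sqrt{2\Lambda})\le e^{-\Lambda}\phi(\tau).$$
In this regime $\Lambda\le\varepsilon$, so (9) is $O(\varepsilon^{3/2}k^{-2}+k^{-1})\,\phi(\tau)=O(\eta)\,\phi(\tau)$. ∎
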